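\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\title{Approximate Leave-One-Out Conformal Prediction under Exchangeability:\\
Vanishing Coverage and a Sharp $1/n$ Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

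\begin{document}
\maketitle

\begin{abstract}
Jackknife+ has coverage at least $1-2\alpha$ on all exchangeable data. Cong and Liu replace its refits by approximate leave-one-out (ALO) estimators, prove asymptotic coverage for independent observations with Gaussian covariates, and remark that the accelerated method stays valid under exchangeability. We show that it does not. For the squared loss and every smooth, separable, strongly convex penalty that is not quadratic, we construct exchangeable data with independent, well-conditioned Gaussian covariates on which the coverage of ALO Jackknife+ is arbitrarily close to zero. For the ridge penalty the worst case is exactly $1-2\alpha$. Widening the interval by $o(1/n)$ changes neither conclusion. This scale is sharp. With Gaussian covariates, any widening of larger order than $1/n$ gives asymptotic coverage $1-\alpha$ for all exchangeable responses with bounded second moments, even responses chosen after seeing the design. ALO Jackknife-minmax has the same guarantee with no widening. The proofs use resolvent estimates that hold simultaneously for all Hessian weights and lose no logarithmic factor.
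\end{abstract}

\section{Introduction}

Conformal prediction is attractive because its guarantees need only exchangeability. Under that assumption, Jackknife+ and Jackknife-minmax \cite{BCRT} cover a new response with probability at least $1-2\alpha$ and $1-\alpha$, respectively. Both need $n$ refits of the model. Cong and Liu \cite{CL} replace each refit by one Newton step from the full fit. They show that both guarantees survive asymptotically when the observations are independent, the covariates are Gaussian, and $n/p\to\delta_0\in(0,\infty)$.

In this regime a central limit theorem also yields prediction intervals, at lower cost. The reason given in \cite[Section~5]{CL} for preferring ALO Jackknife+ is that it should remain valid for general exchangeable data, as the exact method does. This is stated there without proof. In this paper we determine how far the two accelerated methods extend in that direction. We keep the Gaussian design and a smooth objective, and we allow the responses to depend on each other and on all the covariates.

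{\bf Contribution.}
\begin{itemize}
\item We show that ALO Jackknife+ has no coverage guarantee in this setting (Theorem~\ref{thm:zero}). The example works for every $\alpha$, every $\delta_0$, and every non-quadratic penalty in our class, including the pseudo-Huber penalty in the experiments of \cite{CL}. For ridge regression, where ALO is exact, the bound $1-2\alpha$ cannot be improved (Theorem~\ref{thm:ridge}).
\item We find the order of the widening that repairs the method. Both examples persist under a widening of $o(1/n)$, and any widening $\varepsilon_n$ with $n\varepsilon_n\to\infty$ gives coverage $1-\alpha-o(1)$ (Theorem~\ref{thm:widen}).
\item We prove that ALO Jackknife-minmax keeps coverage $1-\alpha-o(1)$ with no widening and no assumption on the density of the responses (Theorem~\ref{thm:mm}).
\end{itemize}
Table~\ref{tab:summary} collects these results.

\begin{table}[ht]
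\centering
\caption{Worst-case asymptotic coverage over Gaussian designs and exchangeable responses, for the squared loss and $\alpha\le1/2$.}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Ridge penalty} & \textbf{Any non-quadratic penalty}\\
\midrule
ALO Jackknife+, widened by $0\le\varepsilon_n\ll1/n$ & $1-2\alpha$ & $0$\\
ALO Jackknife+, widened by $\varepsilon_n\gg1/n$ & $\ge1-\alpha$ & $\ge1-\alpha$\\
ALO Jackknife-minmax & $\ge1-\alpha$ & $\ge1-\alpha$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Related work.}
Rahnama Rad and Maleki \cite{RM} bound the ALO error at the training covariates by $\mathrm{polylog}(n)/\sqrt n$, and \cite{CL} extends this to a test covariate. Lin et al.\ \cite{Lin} treat blockwise nonsmooth penalties. Bellec \cite{B1,B2} obtains root mean square error $O(n^{-1/2})$ for general strongly convex penalties. He allows dependent noise, but it must be independent of the design. Rubinstein and Hopkins \cite{RH} give nearly matching bounds for the Newton step in logistic regression with $p\ll\sqrt n$.

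Barber et al.\ \cite{BCRT} show, with a specially constructed algorithm, that the factor of two for Jackknife+ is necessary; see also Vovk \cite[Appendix~A]{Vovk}. Our ridge example realizes their idea, a nearly regular tournament among the largest residuals, with a standard estimator. They also introduce widened intervals under algorithmic stability, which are studied further in \cite{ALS}. Bhattacharyya, Zhang and Barber \cite{BZB} obtain distribution-free guarantees for approximations of full conformal prediction through a tournament correction, and Gasparin \cite{Gas} removes the factor of two from exact Jackknife+ by randomizing the level. We study the uncorrected ALO intervals.

Three ingredients of our proofs have precedents. Comparison with exchangeable scores computed from all $n+1$ points is used in \cite[Theorem~5]{BCRT}. Our Lemma~\ref{lem:pair} carries the $\ell_4$ perturbation argument of \cite{RM} one order further. Resolvents with deterministic weights are analyzed in \cite{B1}, where the weights are fixed by conditioning on the fit. We take a supremum over the weights instead, which removes the need for a model of the responses.

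{\bf Notations.}
Put $N=n+1$. The training data are $(x_i,y_i)\in\RR^p\times\RR$, $i\le n$, and the test point is $(x_N,y_N)$. The matrix $X\in\RR^{N\times p}$ has all $N$ covariates as rows. We fix $\alpha\in(0,1)$ and take $\alpha N\ge2$. For a list of $n$ numbers, $\hat q^+$ and $\hat q^-$ are its order statistics of ranks $\lceil(1-\alpha)N\rceil$ and $\lfloor\alpha N\rfloor$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or three-way tensor and the operator norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_4$ for the entrywise $\ell_4$ norm, $\one$ for the all-ones vector, and $\ind$ for an indicator. We set $\sgn(0)=1$. Constants $C$ do not depend on $n$.

\section{Preliminaries}

\subsection{Leave-one-out approximation}
Given a loss $\rho$ and a scalar penalty $r$, which includes the tuning parameter, let
\[
\hat\theta:=\argmin_{\theta\in\RR^p}\Big\{\sum_{j=1}^n\rho(y_j-x_j^\top\theta)+\sum_{l=1}^p r(\theta_l)\Big\}.
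\]
Let $\hat\theta_{/i}$ be the minimizer when the $i$th loss term is dropped, and let $J_{/i}$ be the Hessian of that reduced objective at $\hat\theta$. The ALO estimator is the Newton step
\begin{equation}\label{eq:alo}
\tilde\theta_{/i}:=\hat\theta-\rho'(y_i-x_i^\top\hat\theta)\,J_{/i}^{-1}x_i .
\end{equation}
By the Sherman--Morrison formula this is the estimator used in \cite{RM,CL}. Its signed residuals at the deleted point and at the test point are
\[
u_i:=y_i-x_i^\top\tilde\theta_{/i},\qquad v_i:=y_N-x_N^\top\tilde\theta_{/i}.
\]

\subsection{Jackknife+ and Jackknife-minmax}
For $\varepsilon\ge0$ define
\begin{align*}
\tilde C^{+}_{\varepsilon}&:=\Big[\hat q^-\{x_N^\top\tilde\theta_{/i}-|u_i|\}-\varepsilon,\ \ \hat q^+\{x_N^\top\tilde\theta_{/i}+|u_i|\}+\varepsilon\Big],\\
\tilde C^{\rm mm}&:=\Big[\min_{i\le n}x_N^\top\tilde\theta_{/i}-\hat q^+\{|u_i|\},\ \ \max_{i\le n}x_N^\top\tilde\theta_{/i}+\hat q^+\{|u_i|\}\Big].
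\end{align*}
Thus $\tilde C^+_0$ and $\tilde C^{\rm mm}$ are the outputs of Algorithms 1 and 2 of \cite{CL} with the identity link. The exact intervals use $\hat\theta_{/i}$ in place of $\tilde\theta_{/i}$. From the definitions,
\begin{align}
y_N\notin\tilde C^+_\varepsilon&\iff \#\{i\le n: sv_i>|u_i|+\varepsilon\}\ge(1-\alpha)N\ \text{ for some }s\in\{\pm1\},\label{eq:miss}\\
y_N\notin\tilde C^{\rm mm}&\iff \min_{k\le n}sv_k>\hat q^+\{|u_i|\}\ \text{ for some }s\in\{\pm1\}.\label{eq:missmm}
\end{align}

\subsection{Assumptions}
\begin{assumption}\label{as:obj}
The functions $\rho,r\in C^4(\RR)$ do not depend on $n$, and $\rho$ is even. For some $\nu>0$ and $B\ge1$, we have $0\le\rho''\le B$ and $\nu\le r''\le B$, and the third and fourth derivatives of both functions are at most $B$ in absolute value.
\end{assumption}

\begin{remark}
The estimator in the experiments of \cite{CL} satisfies Assumption~\ref{as:obj}. It has $\rho(t)=t^2/2$ and $r(t)=\lambda\{2(\sqrt{1+t^2/4}-1)+t^2/2\}$.
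\end{remark}

\begin{assumption}\label{as:design}
We have $n/p\to\delta_0\in(0,\infty)$. The vectors $x_1,\dots,x_N$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and the eigenvalues of $p\Sigma$ lie in a fixed interval $[c_X,C_X]\subset(0,\infty)$.
\end{assumption}

\subsection{Guarantees in \cite{BCRT} and \cite{CL}}
Exact Jackknife+ has coverage at least $1-2\alpha$ for exchangeable data and any symmetric algorithm \cite[Theorem~1]{BCRT}. If deleting a training point moves the test prediction by more than $\varepsilon$ with probability $o(1)$, then widening by $2\varepsilon$ gives coverage $1-\alpha-o(1)$ \cite[Theorem~5]{BCRT}. Under Assumption~\ref{as:design} a deletion typically moves the prediction by order $n^{-1/2}$, so this argument needs $\varepsilon\gg n^{-1/2}$.

For i.i.d.\ observations from a single-index model with a bounded conditional density, \cite[Theorems~3 and~4]{CL} give coverage $1-2\alpha-o(1)$ for $\tilde C_0^+$ and $1-\alpha-o(1)$ for $\tilde C^{\rm mm}$.

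\section{Main results}

We replace independence, the single-index model and the density bound by one condition.

\begin{assumption}\label{as:exch}
For each $n$, the pairs $(x_1,y_1),\dots,(x_N,y_N)$ are exchangeable. Moreover $\sup_n\EE y_1^2<\infty$.
\end{assumption}

\subsection{Approximation error}
The Newton step remains accurate under this condition.

\begin{theorem}\label{thm:approx}
Under Assumptions~\ref{as:obj}--\ref{as:exch},
\[
|x_1^\top(\tilde\theta_{/1}-\hat\theta_{/1})|+|x_N^\top(\tilde\theta_{/1}-\hat\theta_{/1})|=O_\PP(1/n).
\]
\end{theorem}

By exchangeability this describes a typical index, whereas the bounds of \cite{RM,CL} concern the maximum over all indices.

\subsection{Lower bounds}
An error of this size can remove almost all of the coverage.

\begin{theorem}\label{thm:zero}
Let $\rho(t)=t^2/2$, and let $r$ satisfy Assumption~\ref{as:obj} with $r'''\not\equiv0$. Let $n/p\to\delta_0\in(0,\infty)$ and $\alpha,\eta\in(0,1)$. There are constants $a,\kappa,c_*>0$ and data satisfying Assumptions~\ref{as:design} and~\ref{as:exch}, with
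$\Sigma=\frac ap\big(I_p+\frac{\kappa^2}{p}\one\one^\top\big)$, such that
\[
\limsup_{n\to\infty}\PP\{y_N\in\tilde C^+_{c_*/n}\}\le\eta .
\]
In particular, the same bound holds for the interval $\tilde C_0^+$ of \cite{CL}.
\end{theorem}

\begin{remark}
Exact Jackknife+ has coverage at least $1-2\alpha$ on the same data. In the example the fitted scores $\rho'(y_i-x_i^\top\hat\theta)$ are uniformly bounded with probability tending to one, so the regularity conditions in \cite[Assumption~3]{CL} hold with constants.
\end{remark}

For the ridge penalty the Newton step is exact, so the coverage is at least $1-2\alpha$. This bound is sharp.

\begin{theorem}\label{thm:ridge}
Let $\rho(t)=t^2/2$ and $r(t)=\lambda t^2/2$ with $\lambda>0$. Let $\alpha\le1/2$ and $\eta>0$. For every design satisfying Assumption~\ref{as:design} there are responses satisfying Assumption~\ref{as:exch} such that, whenever $0\le\varepsilon_n=o(1/n)$,
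\[
\limsup_{n\to\infty}\PP\{y_N\in\tilde C^+_{\varepsilon_n}\}\le1-2\alpha+\eta .
\]
\end{theorem}

\subsection{Matching coverage guarantees}

\begin{theorem}\label{thm:widen}
Under Assumptions~\ref{as:obj}--\ref{as:exch}, if $n\varepsilon_n\to\infty$, then
\[
\PP\{y_N\in\tilde C^+_{\varepsilon_n}\}\ge1-\alpha-o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:mm}
Under Assumptions~\ref{as:obj}--\ref{as:exch},
\[
\PP\{y_N\in\tilde C^{\rm mm}\}\ge1-\alpha-o(1).
\]
\end{theorem}

All proofs are in the appendix. They share one mechanism. Let $e_1,\dots,e_N$ be the ALO residuals that we would compute if the test point were part of the sample; these are exchangeable. The residuals $u_i$ and $v_i$ differ from $e_i$ and $e_N$ by terms of order $n^{-1/2}$. Because the Hessian is symmetric, both terms have the same coefficient, and they do not affect which of $|u_i|$ and $|v_i|$ is larger. When the $|e_i|$ are tied, the comparison is therefore decided at order $1/n$. At that order the Newton step treats training and test points differently, and a spike in $\Sigma$ lets us turn the difference against the test point in almost every comparison. Jackknife-minmax is protected because its maximum over $i$ adds more than any constant multiple of the $n^{-1/2}$ terms.

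\section{Discussion}
We close with two questions about the scope of the results.
\begin{description}
\item[Q1:] Do Theorems~\ref{thm:widen} and~\ref{thm:mm} hold when the covariates, too, are only exchangeable?
\item[Q2:] What kind of dependence does the failure in Theorem~\ref{thm:zero} require?
\end{description}

The answer to Q1 is no. Let $N=2p$, list each standard basis vector twice in uniformly random order, and set every $y_i=1$. Then $\EE x_1x_1^\top=I_p/p$. Take $\rho(t)=\sqrt{1+t^2}$ and $r(t)=t^2/2$. A coordinate observed $k$ times has fitted residual $t_k$, where $t_k+k\rho'(t_k)=1$, so $0<t_2<t_1<1$. For each of the $n-1$ training points other than the twin of the test point, $u_i=\tilde t$ is one Newton step from $t_2$ for the equation $t+\rho'(t)=1$. Strict concavity of $\rho'$ on $(0,\infty)$ gives $t_2<\tilde t<t_1$. For those points $v_i=t_1$, and for the twin $v_i=1$. Hence both intervals always miss $y_N$ by at least the constant $t_1-\tilde t$.

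For Q2, suppose that $y_N$ has a conditional density bounded by $L_n=o(n)$ given $x_N$ and the training data. Widening by $\varepsilon_n$ then changes the coverage by at most $2L_n\varepsilon_n$, so Theorem~\ref{thm:widen} gives coverage $1-\alpha-o(1)$ for $\tilde C_0^+$ itself. A failure under Gaussian designs thus needs near-ties at scale $1/n$, as in our examples. The examples do not contradict the theorems of \cite{CL} for independent data, and we do not claim that such ties are common in practice. We do not know whether a non-quadratic loss with a ridge penalty always admits an example like that of Theorem~\ref{thm:zero}.

\begin{thebibliography}{99}
\bibitem{ALS} N.~Amann, H.~Leeb and L.~Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596.
\bibitem{BCRT} R.~F.~Barber, E.~J.~Cand\`es, A.~Ramdas and R.~J.~Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.} 49:486--507, 2021.
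\bibitem{B1} P.~C.~Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624.
\bibitem{B2} P.~C.~Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
\bibitem{BZB} A.~Bhattacharyya, B.~Zhang and R.~F.~Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
\bibitem{CL} J.~Cong and J.~Liu. Accelerating conformal prediction via approximate leave-one-out. arXiv:2606.31915.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366, 2001.
\bibitem{Gas} M.~Gasparin. Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
\bibitem{Lin} H.~Lin, S.~Liu, A.~Maleki, V.~Mirrokni, C.~Shang, D.~P.~Woodruff, H.~Yang and W.~Zhang. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
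\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241, 1986.
\bibitem{RM} K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B} 82:965--996, 2020.
\bibitem{RH} I.~Rubinstein and S.~B.~Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.
\bibitem{Vovk} V.~Vovk. Cross-conformal predictors. \emph{Ann. Math. Artif. Intell.} 74:9--28, 2015.
\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{\centering\LARGE Appendix}

\section*{Organization}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Section} & \textbf{Content}\\
\midrule
\ref{app:known} & Standard facts about Gaussian matrices\\
\ref{app:approx} & Two lemmas used throughout, and Theorem~\ref{thm:approx}\\
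\ref{app:zero} & The example with vanishing coverage (Theorem~\ref{thm:zero})\\
\ref{app:ridge} & The ridge example (Theorem~\ref{thm:ridge})\\
\ref{app:cover} & The coverage guarantees (Theorems~\ref{thm:widen} and~\ref{thm:mm})\\
\ref{app:lemmas} & Proofs of the three lemmas\\
\bottomrule
\end{tabular}
\end{center}
All estimates below are for $n$ sufficiently large.

\section{Existing results}\label{app:known}
Let Assumption~\ref{as:design} hold. By \cite[Theorem~II.13]{DS},
$\PP\{\|X\|>\sqrt{C_X/p}\,(\sqrt N+\sqrt p+t)\}\le e^{-t^2/2}$ for $t>0$. Hence $\EE\|X\|^4\le C$, and for a constant $K_0=K_0(C_X,\delta_0)$ the event
\[
\cE:=\{\|X\|\le K_0\}
\]
has probability tending to one.

Let $g:\RR^{N\times p}\to\CC$ be $L$-Lipschitz for the Frobenius norm. The Maurey--Pisier inequality \cite[Chapter~2]{Pisier}, applied to the real and imaginary parts, gives
\begin{equation}\label{eq:MP}
\|g(X)-\EE g(X)\|_{L^q}\le C\sqrt{q/p}\ \big\|\,\|\nabla g(X)\|_F\big\|_{L^q}\qquad(q\ge2),
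\end{equation}
where $C$ depends only on $C_X$. For real $g$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\PP\{g(X)\le\EE g(X)-t\}\le\exp\{-pt^2/(2C_XL^2)\}.
\end{equation}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\subsection{Weighted resolvents}
Let $m=N+p$, and let $A\in\RR^{m\times p}$ be $X$ stacked on $I_p$, with rows $a_k^\top$. For $d\in\CC^m$ put $H=\sum_kd_ka_ka_k^\top$. For distinct $i,j\le N$, let $H_{/i}$ and $H_{/ij}$ be the same sum without the indicated terms. Set
\[
\cD=[0,B]^N\times[\nu,B]^p,\qquad \varrho=\frac{\nu}{4(K_0^2+1)} .
\]
Let $\cD_1$ and $\cD_2$ be the sets of complex vectors within sup-distance $\varrho$ and $2\varrho$ of $\cD$. If $\|X\|\le K_0$ and $d\in\cD_2$, each of $H,H_{/i},H_{/ij}$ is within $\nu/2$ in norm of a real matrix $\succeq\nu I$. Its inverse therefore has norm at most $2/\nu$. Define
\[
G=AH^{-1}A^\top,\qquad c_i=x_i^\top H_{/i}^{-1}x_i,\qquad \bar c=\frac1N\sum_{i\le N}c_i .
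\]
For an ordered pair $(i,j)$ and $\tau\in[-B,B]^m$, let $V=(x_i,x_j)\in\RR^{p\times2}$ and
\[
M=V^\top H_{/ij}^{-1}V,\qquad \mu=M_{12},\qquad w_k=V^\top H_{/ij}^{-1}a_k,\qquad T=\sum_{k\ne i,j}\tau_kw_k^{\otimes3}.
\]
Thus $T$ is a symmetric $2\times2\times2$ tensor. Contracting it with one or two vectors gives a matrix $T[b]$ or a vector $T[b,b']$. All our errors are controlled by
\[
\Lambda_{ij}(d,\tau):=\sum_{k\ne i,j}\|w_k\|^4+\|T\|+|\mu|^2+|c_i-c_j|^2 .
\]
With $D=\diag(d_i,d_j)$ we have $H_{/ij}^{-1}V=H^{-1}V(I+DM)$. This identity and the Sherman--Morrison formula give
\begin{gather}
w_k^\top=(G_{ki},G_{kj})(I+DM),\qquad \mu=G_{ij}\det(I+DM),\label{eq:id1}\\
M_{11}-c_i=\frac{d_j\mu^2}{1+d_jM_{22}},\qquad c_i=\frac{G_{ii}}{1-d_iG_{ii}} .\label{eq:id2}
\end{gather}
The reciprocals of the two denominators equal $1-d_jx_j^\top H_{/i}^{-1}x_j$ and $1+d_ic_i$. They are therefore bounded on $\cE$ for $d\in\cD_2$.

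\begin{lemma}\label{lem:unif}
Under Assumption~\ref{as:design}, with $C$ depending only on $\nu,B,C_X,\delta_0$,
\[
\EE\Big[\ind_\cE\sup_{d\in\cD_1,\ \tau\in[-B,B]^m}\ \sum_{i\ne j}\Lambda_{ij}(d,\tau)\Big]\le Cn .
\]
\end{lemma}

Suppose that $(d,\tau)$ is random, takes values in this range, and has a joint law with $X$ that is invariant under relabeling the $N$ observations. All pairs then contribute equally, so
\begin{equation}\label{eq:pairbound}
\EE[\ind_\cE\Lambda_{1N}(d,\tau)]\le C/n .
\end{equation}

\subsection{Expansion around the augmented fit}
Let $\bar\theta$ be the estimator computed from all $N$ observations. Put
\[
t_i=y_i-x_i^\top\bar\theta,\qquad\psi_i=\rho'(t_i),\qquad e_i=t_i+c_i\psi_i .
\]
Here, and from now on unless stated otherwise, the weights are
\[
d=\big((\rho''(t_i))_{i\le N},(r''(\bar\theta_l))_{l\le p}\big),\qquad
\tau=\big((-\rho'''(t_i))_{i\le N},(r'''(\bar\theta_l))_{l\le p}\big).
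\]
For $i\le n$, the symbols $M$, $T$ and $\mu_i=\mu$ refer to the pair $(i,N)$.

\begin{lemma}\label{lem:pair}
Let Assumption~\ref{as:obj} hold, let $\|X\|\le K_0$, and put $\varphi=(\psi_i,\psi_N)^\top$. There is $b=(b_1,\psi_N)^\top$ with $|b_1|\le C\|\rho''\|_\infty|\psi_N|$ such that $\rho'(y_i-x_i^\top\hat\theta)=\psi_i-b_1$ and
\begin{equation}\label{eq:fine}
\binom{u_i}{v_i}=\binom{t_i}{t_N}+M\varphi+\tfrac12T[b,b]+T[b,\varphi-b]
+O\big(\|\varphi\|^3(1+\|\varphi\|)^2\Lambda_{iN}\big).
\end{equation}
The two residuals of $\hat\theta_{/i}$ satisfy \eqref{eq:fine} with $b$ replaced by $\varphi$. The constants depend only on $\nu,B,K_0$. If $\rho$ and $r$ are quadratic, the last three terms vanish.
\end{lemma}

Both lemmas are proved in Section~\ref{app:lemmas}. Combining \eqref{eq:fine} with \eqref{eq:id2} gives, on $\cE$,
\begin{equation}\label{eq:coarse}
|u_i-e_i-\mu_i\psi_N|+|v_i-e_N-\mu_i\psi_i|\le C\|\varphi\|(1+\|\varphi\|)^4\Lambda_{iN},
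\end{equation}
and the same bound holds for the residuals of $\hat\theta_{/i}$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Since $\rho$ is minimized at $0$ and $\rho''\le B$, we have $\rho'(t)^2\le2B(\rho(t)-\rho(0))$. Comparing the objective at $\bar\theta$ and at $0$ gives
\[
\sum_{i\le N}\psi_i^2\le B^2\sum_{i\le N}y_i^2+2Bp\,(r(0)-\min r).
\]
By exchangeability $\EE\psi_1^2=\EE\psi_N^2\le C$. Together with \eqref{eq:pairbound}, this shows that
\begin{equation}\label{eq:tight}
|\psi_1|+|\psi_N|=O_\PP(1),\qquad\Lambda_{1N}=O_\PP(1/n).
\end{equation}
Now apply \eqref{eq:coarse} to both $\tilde\theta_{/1}$ and $\hat\theta_{/1}$ and use the triangle inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Let $h$ be the inverse function of $r'$, and let $\zeta(z)=r'''(h(z))/r''(h(z))^3$. The function $\zeta$ is bounded and Lipschitz. Choose $z_0$ with $\zeta_0:=\zeta(z_0)\ne0$, and put $\beta=\alpha\eta/3$. We will choose $\kappa\ge1$ large, and then $\sigma\in(0,1/\kappa]$ small. In this section $C$ may depend on $r,z_0,\delta_0,\beta$, and $C_\kappa$ may also depend on $\kappa$. Neither depends on $\sigma$.

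We work with the loss $\rho(t)=\sigma^3t^2/2$. Multiplying all $x_i$ and $y_i$ by $\sigma^{3/2}$ at the end converts this to the loss $t^2/2$. That rescaling leaves every estimator unchanged and multiplies every residual by $\sigma^{3/2}$.

\medskip\noindent\emph{Step 1: the data.}
Take independent $Z_i\sim\mathcal N(0,I_p)$, $g_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathrm{Bernoulli}(\beta)$ for $i\le N$. Set
\[
x_i=\frac{Z_i}{\sqrt p}+\frac{\kappa g_i}{p}\one,\qquad s_i=\sgn(\zeta_0g_i),\qquad
\psi_i^0=s_i\{\sigma(1-\xi_i)+\sigma'\xi_i\}.
\]
The covariance of $x_i$ is $p^{-1}(I+\kappa^2\one\one^\top/p)$. The real number $\sigma'$ is determined by
\begin{equation}\label{eq:tune}
\kappa\delta_0\,\EE[\psi_1^0g_1]=z_0 .
\end{equation}
Since $\EE[\psi_1^0g_1]=\sgn(\zeta_0)\sqrt{2/\pi}\,\{\sigma(1-\beta)+\sigma'\beta\}$, we have $|\psi_i^0|\le C/\kappa$. The few points with $\xi_i=1$ serve to move the fit to a place where $r'''\ne0$.

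For any $\psi\in\RR^N$, put $\bar\theta=h(X^\top\psi)$, with $h$ applied entrywise, and $y=X\bar\theta+\psi/\sigma^3$. The first-order condition shows that $\bar\theta$ is the augmented fit for these responses and that $\psi$ is its vector of scores. Write $c(\psi)$ for the resulting vector $(c_i)$. We choose $\psi$ to solve
\begin{equation}\label{eq:fixed}
\psi_i=\psi_i^0\,\frac{1+\sigma^3\bar c(\psi)}{1+\sigma^3c_i(\psi)},\qquad i\le N .
\end{equation}
On $\cE$ we have $0\le c_i\le C_\kappa$. For two vectors $\psi,\psi'$, the identity $G-G'=G\diag(d'-d)G'$ and \eqref{eq:id2} give
\[
\|c(\psi)-c(\psi')\|\le C_\kappa\|G-G'\|_F\le C_\kappa\|d-d'\|\le C_\kappa\|\psi-\psi'\| .
\]
The right side of \eqref{eq:fixed} is therefore $C_\kappa\sigma^3$-Lipschitz on $\RR^N$. For small $\sigma$ it has a unique fixed point, which defines $y$ on $\cE$. Off $\cE$ we set $y=0$. The fixed point is measurable, as a limit of iterates, and by uniqueness it commutes with relabeling. Hence the tuples $(Z_i,g_i,\xi_i,y_i)$ are exchangeable.

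On $\cE$, equation \eqref{eq:fixed} gives
\begin{equation}\label{eq:tied}
e_i=(\sigma^{-3}+\bar c)\psi_i^0,\qquad |\psi_i-\psi_i^0|\le\sigma^3|\psi_i^0|\,|c_i-\bar c| .
\end{equation}
For small $\sigma$ it follows that $|\psi_i|\le2|\psi_i^0|$. So $\|y\|^2/n$ is bounded and Assumption~\ref{as:exch} holds. By Lemma~\ref{lem:pair}, the scores at $\hat\theta$ are also bounded on $\cE$. Since $\sum_{i\ne j}|c_i-c_j|^2=2N\|c-\bar c\one\|^2$, Lemma~\ref{lem:unif} gives
\begin{equation}\label{eq:psiclose}
\EE[\ind_\cE\|\psi-\psi^0\|^2]\le C_\kappa\sigma^6 .
\end{equation}

\medskip\noindent\emph{Step 2: one comparison.}
Consider the pair $(1,N)$ on the event $\cF=\cE\cap\{\xi_1=\xi_N=0\}$. By \eqref{eq:tied}, $s_1e_1=s_Ne_N\ge\sigma^{-2}$. We compute $s_Nv_1-s_1u_1$ from \eqref{eq:fine}. The first two terms of \eqref{eq:fine} contribute
\[
(s_Ne_N-s_1e_1)+(M_{22}-c_N)|\psi_N|-(M_{11}-c_1)|\psi_1|+s_1s_N\mu\,(|\psi_1|-|\psi_N|).
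\]
The first bracket is zero. By \eqref{eq:id2}, $M_{11}-c_1$ and $M_{22}-c_N$ lie in $[0,\sigma^3\mu^2]$. By \eqref{eq:fixed}, $\big||\psi_1|-|\psi_N|\big|\le C_\kappa\sigma^4|c_1-c_N|$. The whole expression is thus at most $C_\kappa\sigma^4\Lambda_{1N}$ in absolute value.

The vectors $b$ and $\varphi-b$ are within $C_\kappa\sigma^4$ of $(0,\sigma s_N)^\top$ and $(\sigma s_1,0)^\top$. Up to $C_\kappa\sigma^5\|T\|$, the two tensor terms in \eqref{eq:fine} therefore equal
\[
\sigma^2\binom{\frac12T_{122}+s_1s_NT_{112}}{\frac12T_{222}+s_1s_NT_{122}} .
\]
The remainder in \eqref{eq:fine} is at most $C_\kappa\sigma^3\Lambda_{1N}$. Put
$\mathcal L(T)=\tfrac12(s_NT_{222}+s_1T_{122}-2s_NT_{112})$. Then \eqref{eq:pairbound} gives
\begin{equation}\label{eq:step2}
\EE\big[\ind_\cF\,|s_Nv_1-s_1u_1-\sigma^2\mathcal L(T)|\big]\le C_\kappa\sigma^3/p .
\end{equation}

\medskip\noindent\emph{Step 3: the tensor $T$.}
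Let $T(z)$ be the tensor obtained by replacing each of the first $N$ weights $d_k$ by $z\in\CC$, keeping the other weights and $\tau$ fixed. Thus $T=T(\sigma^3)$. On $\cE$ the function $T(z)$ is holomorphic near the disc $|z|\le\varrho$. By \eqref{eq:pairbound}, $\EE[\ind_\cE\|T(z)\|]\le C_\kappa/p$ for every $z$ in this disc. For $\sigma^3\le\varrho/2$, Cauchy's formula gives
\[
T-T(0)=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{\sigma^3T(z)}{z(z-\sigma^3)}\,dz,
\qquad\text{so}\qquad \EE[\ind_\cE\|T-T(0)\|]\le C_\kappa\sigma^3/p .
\]
Let $V_l=(x_{1l},x_{Nl})^\top$. For $p\ge\kappa^2$ we have $\EE\|V_l\|^6\le Cp^{-3}$. Since $\tau_k=0$ for $k\le N$, and $H$ is diagonal at $z=0$,
\[
T(0)=\sum_{l\le p}\zeta\big((X^\top\psi)_l\big)V_l^{\otimes3}.
\]
Let $T^0$ be this sum with $\psi^0$ in place of $\psi$. On $\cE$,
$\|T(0)-T^0\|\le C_\kappa\|\psi-\psi^0\|(\sum_l\|V_l\|^6)^{1/2}$. By \eqref{eq:psiclose} and Cauchy--Schwarz we conclude that
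\begin{equation}\label{eq:step3a}
\EE[\ind_\cE\|T-T^0\|]\le C_\kappa\sigma^3/p .
\end{equation}

It remains to evaluate $T^0$. Put
\[
z_l=\frac\kappa p\sum_{i\le N}\psi_i^0g_i+\frac1{\sqrt p}\sum_{i\ne1,N}\psi_i^0Z_{il}\quad(1\le l\le p),\qquad
T^1=\sum_{l\le p}\zeta(z_l)V_l^{\otimes3}.
\]
The variable $z_l$ differs from $(X^\top\psi^0)_l$ by at most $Cp^{-1/2}(|Z_{1l}|+|Z_{Nl}|)$, so $\EE\|T^0-T^1\|\le C/p$. Now condition on all $g_i,\xi_i$ and on $Z_2,\dots,Z_n$. The $z_l$ are then fixed and the $V_l$ are independent. Hence the $L^2$ distance from $T^1$ to its conditional mean is at most $(Cp\cdot p^{-3})^{1/2}\le C/p$. That conditional mean is
\[
\bar\zeta\,\Big\{\frac\kappa pQ+\frac{\kappa^3}{p^2}\binom{g_1}{g_N}^{\otimes3}\Big\},\qquad
\bar\zeta=\frac1p\sum_{l\le p}\zeta(z_l),
\]
where $Q$ is the symmetric tensor with $Q_{111}=3g_1$, $Q_{112}=g_N$, $Q_{122}=g_1$ and $Q_{222}=3g_N$. By \eqref{eq:tune}, the first term of $z_l$ tends to $z_0$ in $L^2$. The second has mean square at most $C/\kappa^2$. So $\EE(\bar\zeta-\zeta_0)^2\le C/\kappa^2$ for large $n$, and
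\begin{equation}\label{eq:step3b}
\EE\|pT^0-\kappa\zeta_0Q\|\le C ,
\end{equation}
with a constant that does not depend on $\kappa$.

\medskip\noindent\emph{Step 4: conclusion.}
We have $\zeta_0\mathcal L(Q)=\frac12\zeta_0(s_1g_1+s_Ng_N)=\frac12|\zeta_0|(|g_1|+|g_N|)$. By \eqref{eq:step2}, \eqref{eq:step3a} and \eqref{eq:step3b},
\[
\EE\Big[\ind_\cF\,\Big|\frac p{\sigma^2}(s_Nv_1-s_1u_1)-\frac{\kappa|\zeta_0|}2(|g_1|+|g_N|)\Big|\Big]\le C+C_\kappa\sigma .
\]
Take $\sigma=\sigma(\kappa)$ small enough for the previous steps and for $C_\kappa\sigma\le1$. By Markov's inequality,
\[
\PP\big(\cF\cap\{s_Nv_1-s_1u_1\le\sigma^2/p\}\big)
\le\PP\big\{\tfrac12\kappa|\zeta_0g_1|\le1+\sqrt\kappa\big\}+\frac{C+1}{\sqrt\kappa}.
\]
Fix $\kappa$ so that the right side is at most $\beta$. By \eqref{eq:coarse} and \eqref{eq:tight}, $u_1=e_1+o_\PP(1)$. Hence $s_1u_1=|u_1|$ on $\cF$, outside an event of vanishing probability. Since $\PP(\cF^c)\le2\beta+o(1)$,
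\[
\PP\{s_Nv_1\le|u_1|+\sigma^2/p\}\le3\beta+o(1).
\]
The same holds for every $i\le n$ by exchangeability. By \eqref{eq:miss}, $y_N\in\tilde C^+_{\sigma^2/p}$ requires $s_Nv_i\le|u_i|+\sigma^2/p$ for more than $\alpha N-1$ indices. Markov's inequality bounds the probability of this by $3\beta/\alpha+o(1)=\eta+o(1)$. After the rescaling, the theorem holds with $a=\sigma^3$ and $c_*=\sigma^{7/2}\delta_0/2$. \qed

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

For ridge regression the weights $d$ are constant, so $c_i$ and $M$ depend only on $X$. Fix $\beta>0$ with $2\alpha-\eta\le\beta<2\alpha$. Let $e_1^*,\dots,e_N^*$ be i.i.d.\ and independent of $X$, equal to $1$, $-1$, $0$ with probabilities $\beta/2$, $\beta/2$, $1-\beta$. Set
\[
\psi_i=e_i^*/(1+c_i),\qquad y=\psi+XX^\top\psi/\lambda .
\]
The data are exchangeable, and $\EE y_1^2\le\EE(1+\|X\|^2/\lambda)^2\le C$. The augmented fit is $X^\top\psi/\lambda$, so $t_i=\psi_i$ and $e_i=e_i^*$.

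For the pair $(i,N)$ put $P_1=1+M_{11}$, $P_2=1+M_{22}$ and $\Delta=P_1P_2-\mu_i^2$. On $\cE$ all three lie in $[1,C]$. By \eqref{eq:id2}, $\psi_i=e_iP_2/\Delta$ and $\psi_N=e_NP_1/\Delta$. Lemma~\ref{lem:pair} gives $(u_i,v_i)^\top=(I+M)\varphi$, that is,
\[
\Delta u_i=P_1P_2e_i+\mu_iP_1e_N,\qquad \Delta v_i=P_1P_2e_N+\mu_iP_2e_i .
\]
If $e_N\ne0$ and $|\mu_i|\le1/2$, then
\begin{equation}\label{eq:ridge}
\Delta\,(e_Nv_i-|u_i|)=
\begin{cases}
P_1(P_2-|\mu_i|)\ge1/2,&e_i=0,\\
e_ie_N\,\mu_i(M_{22}-M_{11}),&e_i\ne0 .
\end{cases}
\end{equation}

Condition on $x_1,\dots,x_n$. With probability tending to one, $\|x_i\|^2\ge c_X/2$ and $\nu I\preceq H_{/iN}\preceq CI$. In that case $\mu_i$ is a centered Gaussian with variance of exact order $1/p$. Also $M_{11}$ is fixed, and $M_{22}$ is a sum of $p$ independent $\chi_1^2$ variables with coefficients of exact order $1/p$. By the Berry--Esseen theorem, for every $\gamma>0$,
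\[
\PP\{|\mu_i|\le\gamma/\sqrt p\}+\PP\{|M_{22}-M_{11}|\le\gamma/\sqrt p\}\le C\gamma+o(1).
\]
Call $i$ good if $\cE$ holds, $|\mu_i|\le1/2$, and $\min\{1/2,|\mu_i(M_{22}-M_{11})|\}>\Delta\varepsilon_n$. This property depends only on $X$. Since $n\varepsilon_n\to0$, all but $o_\PP(n)$ indices are good.

Now condition on $X$ and on a nonzero value of $e_N$. By \eqref{eq:ridge}, a good index satisfies $e_Nv_i\le|u_i|+\varepsilon_n$ exactly when $e_i$ takes one specified nonzero value. These events are independent and have probability $\beta/2$. So at most $\beta n/2+o_\PP(n)$ indices satisfy that inequality. As $\beta/2<\alpha$, \eqref{eq:miss} shows that $\PP\{e_N\ne0,\ y_N\in\tilde C^+_{\varepsilon_n}\}\to0$. The coverage is therefore at most $1-\beta+o(1)$. \qed

\section{Proof of Theorems~\ref{thm:widen} \& \ref{thm:mm}}\label{app:cover}

Let $\mathcal I=\{i\le n:|e_i|\ge|e_N|\}$. Since $e_1,\dots,e_N$ are exchangeable,
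\begin{equation}\label{eq:rank}
\PP\{|\mathcal I|\le qN\}\le q+1/N\qquad(0\le q\le1).
\end{equation}
The map $t\mapsto t+c_i\rho'(t)$ is odd and has derivative at least one. So the relation $\Psi_i(t+c_i\rho'(t))=\rho'(t)$ defines an odd, nondecreasing, $B$-Lipschitz function $\Psi_i$. Evaluating it at $t=t_i$ and $t=t_N$ gives
\begin{equation}\label{eq:Psi}
\psi_i=\Psi_i(e_i),\qquad|\psi_N-\Psi_i(e_N)|\le B\,|c_i-c_N|\,|\psi_N| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:widen}]
Put $u^*=e_1+\mu_1\Psi_1(e_N)$ and $v^*=e_N+\mu_1\Psi_1(e_1)$. Since $|\mu_1||c_1-c_N|\le\Lambda_{1N}$, it follows from \eqref{eq:coarse}, \eqref{eq:tight} and \eqref{eq:Psi} that
$|u_1-u^*|+|v_1-v^*|=O_\PP(1/n)$. Moreover,
\begin{align*}
u^*-v^*&=(e_1-e_N)-\mu_1\{\Psi_1(e_1)-\Psi_1(e_N)\},\\
u^*+v^*&=(e_1+e_N)+\mu_1\{\Psi_1(e_1)-\Psi_1(-e_N)\}.
\end{align*}
With probability tending to one $B|\mu_1|<1$. These two quantities are then positive multiples of $e_1-e_N$ and $e_1+e_N$. Multiplying them shows that $|e_1|\ge|e_N|$ implies $|u^*|\ge|v^*|$. Since $n\varepsilon_n\to\infty$,
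\[
\PP\{1\in\mathcal I,\ |v_1|>|u_1|+\varepsilon_n\}\to0 .
\]
By exchangeability and Markov's inequality, all but $o_\PP(n)$ indices of $\mathcal I$ satisfy $|v_i|\le|u_i|+\varepsilon_n$. If $y_N\notin\tilde C^+_{\varepsilon_n}$, then by \eqref{eq:miss} fewer than $\alpha N$ indices satisfy this inequality, so $|\mathcal I|\le\alpha N+o_\PP(n)$. By \eqref{eq:rank} this has probability at most $\alpha+o(1)$.
\end{proof}

For Jackknife-minmax we need deletions that move the test prediction by a large multiple of the typical amount, in either direction. The next lemma, proved in Section~\ref{app:lemmas}, shows that no choice of responses can rule these out.

\begin{lemma}\label{lem:spread}
Let Assumption~\ref{as:design} hold. For every $K'>0$ there is $\pi_0>0$ such that, for every $\gamma>0$, the following holds with probability tending to one. For all $d\in\cD$, all signs $s_1,\dots,s_N$, and all $S,S'\subset\{1,\dots,N\}$ of size at least $\gamma N$,
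\[
\#\{(k,j)\in S\times S':\ k\ne j,\ s_kG_{kj}\ge K'/\sqrt n\}\ge\pi_0|S||S'| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Call $i\le n$ \emph{$K$-regular} if $\cE$ holds, $\Lambda_{iN}\le K^2/n$, and $|\psi_i|+|\psi_N|\le K$. Fix $\gamma\in(0,1-\alpha)$. By \eqref{eq:tight} and Markov's inequality, there is a constant $K$ such that, with probability at least $1-\gamma$, all but $\gamma N$ indices are $K$-regular. Likewise, all but $o_\PP(n)$ indices are $(\log n)$-regular.

Let $i\in\mathcal I$ be $(\log n)$-regular. The right side of \eqref{eq:coarse} is then at most $(|\psi_i|+|\psi_N|)/\sqrt n$. Also $B|c_i-c_N|\le1/2$, so \eqref{eq:Psi} gives
\begin{equation}\label{eq:comparable}
\tfrac12|\psi_N|\le|\psi_i|\le\tfrac32|\psi_N|+B(|e_i|-|e_N|).
\end{equation}
Put $q_*=|e_N|-(K+3)|\psi_N|/\sqrt n$. For a $K$-regular $i\in\mathcal I$ we obtain
\[
|u_i|\ge|e_i|-\frac{(K+\frac52)|\psi_N|+B(|e_i|-|e_N|)}{\sqrt n}\ge q_* .
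\]
By \eqref{eq:rank}, the event $\mathcal A$ that $\mathcal I$ contains at least $\alpha N$ indices that are $K$-regular has probability at least $1-\alpha-2\gamma-o(1)$. The quantile $\hat q^+\{|u_i|\}$ is the $\lfloor\alpha N\rfloor$th largest of the $|u_i|$. Hence it is at least $q_*$ on $\mathcal A$.

Fix $s\in\{\pm1\}$. We apply Lemma~\ref{lem:spread} with $K'=2K+9$, $s_k=-s\sgn(\psi_k)$, and
\[
S=\big\{k\le N:\ \#\{i\le N:|e_i|>|e_k|\}<\alpha N\big\}.
\]
This set has at least $\alpha N$ elements, and $S\setminus\{N\}\subset\mathcal I$ on $\mathcal A$. Let $S'$ be the set of $j$ for which fewer than $\pi_0|S|$ indices $k\in S\setminus\{j\}$ satisfy $s_kG_{kj}\ge K'/\sqrt n$. The lemma shows that $|S'|=o_\PP(N)$. The definition of $S'$ commutes with relabeling, so $\PP\{N\in S'\}=\EE|S'|/N\to0$.

With probability tending to one, there are therefore at least $\pi_0\alpha N$ indices $k\in S\setminus\{N\}$ with $s_kG_{kN}\ge K'/\sqrt n$, and one of them is $(\log n)$-regular. For real weights $\det(I+DM)\ge1$, so \eqref{eq:id1} gives $s_k\mu_k\ge K'/\sqrt n$ for this index. On $\mathcal A$, \eqref{eq:coarse} and \eqref{eq:comparable} then give
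\[
sv_k\le|e_N|-\frac{(K'-3)|\psi_k|}{\sqrt n}\le q_*\le\hat q^+\{|u_i|\}.
\]
This holds for both signs $s$. By \eqref{eq:missmm} the coverage is at least $1-\alpha-2\gamma-o(1)$, and $\gamma$ is arbitrary.
\end{proof}

\section{Proof of lemmas}\label{app:lemmas}

Let $\Pi(X)$ be the point of the convex set $\{\|X\|\le K_0\}$ that is nearest to $X$ in Frobenius norm. The map $\Pi$ is $1$-Lipschitz, equals the identity on $\cE$, and commutes with sign changes and permutations of the rows. In the proofs of Lemmas~\ref{lem:unif} and~\ref{lem:spread}, we evaluate $G$, $M$ and $c$ at $\Pi(X)$ unless stated otherwise.

Fix $d\in\cD_2$. Differentiating with respect to $X$ on $\{\|X\|\le K_0\}$, where all factors have bounded operator norm, gives
\begin{equation}\label{eq:lip}
\|\partial G\|_F+\|\partial M\|_F+\|\partial c\|\le C\|\partial X\|_F .
\end{equation}
For $c$ we used $\partial c_i=(1+d_ic_i)^2\partial G_{ii}$, which follows from \eqref{eq:id2}. Composition with $\Pi$ does not increase local Lipschitz constants.

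\subsection{Proof of Lemma~\ref{lem:unif}}
Let $G^\circ$ be the $m\times N$ matrix with entries $G_{ki}\ind\{k\ne i\}$. Define
\[
\Phi_1=\|G^\circ\|_4,\qquad
\Phi_2=\max_{s\in\{\pm1\}^N,\ s'\in\{\pm1\}^m}\Big|\sum_{k,i}s_k's_i(G^\circ_{ki})^3\Big|,\qquad
\Phi_3=\|c-\bar c\one\| .
\]

\noindent\emph{Step 1: fixed weights.} We show that $\|\Phi_\ell\|_{L^m}\le C$ for $\ell=1,2,3$ and each fixed $d\in\cD_2$.

Changing the sign of row $i$ of $X$ preserves its law, leaves $H$ unchanged, and negates $G^\circ_{ki}$. So $G^\circ_{ki}$ and its cube have mean zero. By \eqref{eq:MP} and \eqref{eq:lip}, $\EE|G^\circ_{ki}|^4\le C/p^2$, and hence $\EE\Phi_1\le C$. The function $\Phi_1$ is $C$-Lipschitz. Since $m/p$ is bounded, \eqref{eq:MP} with $q=2m$ gives $\|\Phi_1\|_{L^{2m}}\le C$.

For fixed signs, the sum in $\Phi_2$ has mean zero. By Cauchy--Schwarz and \eqref{eq:lip}, its gradient has norm at most $C\Phi_1^2$. By \eqref{eq:MP}, its $L^m$ norm is at most $C\|\Phi_1\|_{L^{2m}}^2\le C$. The maximum over the $2^{N+m}$ choices of signs increases the $L^m$ norm by a factor of at most $2^{(N+m)/m}\le4$.

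Exchanging rows $i$ and $j$ leaves $H_{/ij}$ unchanged and negates $M_{11}-M_{22}$. So this difference has mean zero, and $\EE|M_{11}-M_{22}|^2\le C/p$ by \eqref{eq:MP}. By \eqref{eq:id1} and \eqref{eq:id2}, it differs from $c_i-c_j$ by at most $C|G_{ij}|^2$. Thus $\EE\Phi_3^2=(2N)^{-1}\sum_{i\ne j}\EE|c_i-c_j|^2\le C$. As $\Phi_3$ is $C$-Lipschitz, \eqref{eq:MP} gives $\|\Phi_3\|_{L^m}\le C$.

\medskip\noindent\emph{Step 2: all weights.} For fixed $X$, each $\Phi_\ell$ is a norm of a vector-valued function of $d$ that is holomorphic near $\cD_2$. For $d\in\cD_1$, the polydisc of radius $\varrho$ around $d$ lies in $\cD_2$. The mean value property and Jensen's inequality give the standard estimate
\[
\sup_{d\in\cD_1}\Phi_\ell(d)^m\le(\pi\varrho^2)^{-m}\int_{\cD_2}\Phi_\ell^m ,
\]
where the integral is with respect to Lebesgue measure on $\CC^m$. The set $\cD_2$ has volume at most $C^m$. Taking expectations and $m$th roots, and using Step 1, we get $\|\sup_{\cD_1}\Phi_\ell\|_{L^m}\le C$. In particular,
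\begin{equation}\label{eq:sup}
\EE\sup_{\cD_1}\big(\Phi_1^4+\Phi_1^2+\Phi_2+\Phi_3^2\big)\le C .
\end{equation}

\medskip\noindent\emph{Step 3: the four terms of $\Lambda_{ij}$.} By \eqref{eq:id1},
\[
\sum_{i\ne j}\sum_{k\ne i,j}\|w_k\|^4\le CN\Phi_1^4,\qquad
\sum_{i\ne j}|\mu|^2\le C\|G\|_F^2\le Cn,\qquad
\sum_{i\ne j}|c_i-c_j|^2=2N\Phi_3^2 .
\]
Again by \eqref{eq:id1}, and by symmetry in $(i,j)$,
\[
\sum_{i\ne j}\|T\|\le C\sum_{i\ne j}\Big|\sum_{k\ne i,j}\tau_kG_{ki}^3\Big|
+C\sum_{i\ne j}\Big|\sum_k\tau_k(G^\circ_{ki})^2G^\circ_{kj}\Big| .
\]
Splitting into real and imaginary parts and using convexity in $\tau$ gives $\sum_i|\sum_k\tau_k(G^\circ_{ki})^3|\le2B\Phi_2$. After accounting for the term $k=j$, the first double sum is at most $2BN\Phi_2+C\|G\|_F^2$. The inner sums in the second are entries of an $N\times N$ matrix of Frobenius norm at most $B\Phi_1^2\|G^\circ\|\le C\Phi_1^2$. So the second double sum is at most $CN\Phi_1^2$. These bounds are uniform in $\tau$, and \eqref{eq:sup} completes the proof. \qed

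\subsection{Proof of Lemma~\ref{lem:pair}}
Put $f_k(z)=\rho(y_k-z)$ for $k\le N$, and $f_k=r$ for $k>N$. Then $d_k$ and $\tau_k$ are the second and third derivatives of $f_k$ at $a_k^\top\bar\theta$. All sums below are over $k\ne i,N$. Let $F(\theta)=\sum_kf_k(a_k^\top\theta)$. This function is $\nu$-strongly convex, and $\nabla F(\bar\theta)=V\varphi$. For $b\in\RR^2$ define $\theta(b)$ and $M(b)$ by
\[
\nabla F(\theta(b))=V(\varphi-b),\qquad M(b)=V^\top\nabla^2F(\theta(b))^{-1}V .
\]
Then $\theta(0)=\bar\theta$, $\theta(\varphi)=\hat\theta_{/i}$ and $M(0)=M$. By implicit differentiation, the residuals of $\theta(b)$ at the points $i$ and $N$ are $(t_i,t_N)^\top+\bar M(b)b$, where $\bar M(b)=\int_0^1M(sb)\,ds$.

The training fit satisfies $\nabla F(\hat\theta)=\rho'(y_i-x_i^\top\hat\theta)x_i$. So $\hat\theta=\theta(b)$ for $b=(b_1,\psi_N)^\top$ with $b_1=\psi_i-\rho'(y_i-x_i^\top\hat\theta)$. By the mean value theorem,
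$b_1=-\bar\rho\,\{\bar M_{11}(b)b_1+\bar M_{12}(b)\psi_N\}$ for some $\bar\rho\in[0,\|\rho''\|_\infty]$. Since $0\preceq\bar M(b)\preceq CI$, the bound on $b_1$ follows. By \eqref{eq:alo},
\begin{equation}\label{eq:exact}
\binom{u_i}{v_i}=\binom{t_i}{t_N}+\bar M(b)b+M(b)(\varphi-b).
\end{equation}
The same formula with $b=\varphi$ gives the residuals of $\hat\theta_{/i}$. In both cases $\|b\|\le C\|\varphi\|$, and in the quadratic case $M(b)\equiv M$. It therefore suffices to prove, for all $b\in\RR^2$ and with $\omega^4=\sum_k\|w_k\|^4\le\Lambda_{iN}$, that
\begin{equation}\label{eq:Mb}
\|M(b)-M-T[b]\|\le C\|b\|^2(1+\|b\|)^2\omega^4 .
\end{equation}

Let $z_k=a_k^\top(\bar\theta-\theta(b))$ and $z_k^0=w_k^\top b$. By Taylor's theorem, the gradient of $F$ at $\bar\theta-H_{/iN}^{-1}Vb$ differs from $V(\varphi-b)$ by at most $C\|z^0\|_4^2\le C\|b\|^2\omega^2$. By strong convexity, and since $\omega\le C$,
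\[
\|z-z^0\|\le C\|b\|^2\omega^2,\qquad\|z\|_4\le\|z^0\|_4+\|z-z^0\|\le C\|b\|(1+\|b\|)\omega .
\]
Put $\gamma_k=f_k''(a_k^\top\theta(b))-d_k$. Then $|\gamma_k|\le B|z_k|$ and $|\gamma_k+\tau_kz_k|\le Bz_k^2$. Applying the resolvent identity twice gives
\[
M(b)=M-\sum_k\gamma_kw_kw_k^\top+R^\top\nabla^2F(\theta(b))^{-1}R,\qquad R=\sum_k\gamma_ka_kw_k^\top .
\]
The last term has norm at most $C\sum_k\gamma_k^2\|w_k\|^2\le C\|z\|_4^2\omega^2$. The middle term differs from $T[b]=\sum_k\tau_kz_k^0w_kw_k^\top$ by at most
\[
B\sum_k\big(|z_k-z_k^0|+z_k^2\big)\|w_k\|^2\le B\big(\|z-z^0\|+\|z\|_4^2\big)\omega^2 .
\]
This proves \eqref{eq:Mb}. Substituting it into \eqref{eq:exact} gives \eqref{eq:fine}. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}
Fix $d\in\cD$, the signs, and the two sets. For $k\ne j$ and the unprojected matrix $X$,
\[
G_{kj}=\frac{x_j^\top H_{/j}^{-1}x_k}{1+d_jc_j}.
\]
Given the rows other than $x_j$, the numerator is a centered Gaussian with variance at least $c_X\|x_k\|^2/(p\|H_{/j}\|^2)$. This variance exceeds $1/(Cn)$ with probability tending to one, uniformly in $d,k,j$. On $\cE$ the denominator lies in $[1,C]$. Hence, for some $\pi_0>0$ that does not depend on $\gamma$,
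\[
\PP\big(\cE\cap\{\sqrt n\,s_kG_{kj}\ge K'+1\}\big)\ge4\pi_0 .
\]
Let $\chi(t)=\min\{(t-K')_+,1\}$, and evaluate
\[
Y=\sum_{k\in S,\ j\in S',\ k\ne j}\chi(\sqrt n\,s_kG_{kj})
\]
at $\Pi(X)$. Then $\EE Y\ge3\pi_0|S||S'|$. By \eqref{eq:lip}, $Y$ is $Cn^{3/2}$-Lipschitz in $X$. So \eqref{eq:conc} gives $\PP\{Y\le2\pi_0|S||S'|\}\le e^{-c'n^2}$, with $c'>0$ independent of $n$, $d$, the signs and the sets.

Take a union bound over the at most $8^N$ choices of signs and sets, and over a $1/n$-net of $\cD$ in the sup norm, which has $e^{O(n\log n)}$ points. Moving $d$ by $1/n$ changes each entry of $G$ by at most $C/n$, and so changes $Y$ by $O(n^{3/2})=o(n^2)$. Hence, with probability tending to one, $Y\ge\pi_0|S||S'|$ for all choices simultaneously. On $\cE$, the count in the lemma is at least $Y$. \qed

\end{document}
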